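\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Bcal}{\mathcal B}
\newcommand{\Ical}{\mathcal I}
\newcommand{\Kcal}{\mathcal K}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\Tcal}{\mathcal T}
\newcommand{\Xcal}{\mathcal X}
\newcommand{\one}{{\bf 1}_d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{assum}[lem]{Assumption}
\newtheorem{theorem}[lem]{Theorem}
\numberwithin{equation}{section}

\title{Limits of Regularity for the Consumption-Investment Problem in Rank-Based Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
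Itkin's verification theorem for rank-based markets presupposes a solution of the Neumann HJB equation that is twice differentiable up to collisions of any number of assets. For power utility with risk aversion in $(0,1)$, we show that this much smoothness is available, but no fixed amount more. Suppose the ranked coefficients are bounded, uniformly elliptic and H\"older in time and log capitalizations, and the ranked portfolio lies in a fixed closed convex set. Then, in every dimension, the Hessian of the value function is locally $\alpha$-H\"older for some $\alpha>0$. Two constructions with constant volatility, smooth drift and no constraints limit $\alpha$. For three assets and ellipticity ratio $\kappa>1$, an explicit model shows that the exact threshold is $\arctan\sqrt{3\kappa}/\arctan\sqrt{\kappa/3}-1$. For $d\ge3$ uncorrelated assets, every exponent above $\frac4\pi\arctan\frac1{d-1}$ fails for suitable volatilities and a time-dependent drift.
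\end{abstract}

\section{Introduction}
We study the smoothness of the value function
\begin{equation}\label{eq:v}
v(t,x,w)=\sup\E\bigg[\int_t^Te^{-\beta s}U(c(s))\,ds+U(V(T))\,\bigg|\,X(t)=x,\ V(t)=w\bigg],\qquad U(w)=\frac{w^{1-\gamma}}{1-\gamma},
\end{equation}
of an investor with wealth $V$, consumption rate $c$ and risk aversion $\gamma\in(0,1)$. The capitalizations $X=(X_1,\dots,X_d)$ follow a \emph{rank-based} model \cite{Fernholz}, so their coefficients jump whenever two companies change places. Itkin \cite{Itkin} showed that $v$ can be recovered from an HJB equation on the cone of ranked capitalizations with Neumann boundary conditions, provided the equation has a solution that is $C^{1,2}$ on the \emph{closed} cone. He solved it for first-order models, where $v$ does not depend on $x$ and the boundary conditions hold trivially. Once $v$ depends on $x$, the corners of the cone matter. These are the points where three or more assets are tied. We ask how much regularity survives there.

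Our main results are two constructions and an existence theorem that complements them. Both constructions have constant ranked volatility, smooth bounded drift and an unconstrained investor. Theorem~\ref{thm:three} gives an explicit three-asset model, with covariance of condition number $\kappa>1$, in which $\nabla_x^2v$ has no H\"older exponent above
\begin{equation}\label{eq:alpha3}
\alpha_3(\kappa)=\frac{\arctan\sqrt{3\kappa}}{\arctan\sqrt{\kappa/3}}-1\ \sim\ \frac{4}{\pi\sqrt{3\kappa}}\qquad(\kappa\to\infty).
\end{equation}
Theorem~\ref{thm:many} shows that in large markets correlation is not needed for the exponent to be small. For every $d\ge3$ and
\begin{equation}\label{eq:alphad}
\alpha>\frac4\pi\arctan\frac1{d-1},
\end{equation}
there is a model with \emph{diagonal} volatility and time-dependent drift in which $v$ is not locally $C^{2+\alpha}$. The singularity sits at the collision of all $d$ assets.

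In the other direction, Theorem~\ref{thm:classical} shows that these examples cannot be pushed to the point of breaking the verification theorem. For bounded, uniformly elliptic H\"older coefficients and any fixed closed convex constraint on the ranked portfolio, the HJB equation has a $C^{2+\alpha}$ solution for some $\alpha>0$, and all hypotheses of \cite[Theorem~3.1]{Itkin} hold. For three assets and smooth coefficients, every $\alpha<\alpha_3(\kappa)$ is attained, so the threshold \eqref{eq:alpha3} is exact. We do not determine the exact exponent for $d\ge4$, and we do not claim that \eqref{eq:alphad} is optimal.

Related Neumann problems have been solved in the viscosity sense in \cite{ChenFeng,RenWu}. The closest regularity results are elliptic. Beck, De Silva and Savin \cite{BDS} prove a pointwise $C^{1,\alpha}$ estimate for the Neumann problem in convex cones. Edelen and Li \cite{EL} prove $C^{2,\alpha}$ regularity for the Neumann Laplacian in polyhedral cones with non-obtuse dihedral angles. Their theorem does not apply here: when the covariance is transformed to the identity, the boundary condition becomes oblique and the dihedral angles can approach $\pi$. For a planar wedge, the computation of corner exponents is classical \cite{Kondratiev,VW}, and we use it for three assets.

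On the mathematical side, the new arguments concern collisions of arbitrarily many assets, where the exponents are not explicit. Existence rests on a Hopf lemma at corners, which exploits the fact that $|z|^2$ satisfies all the Neumann conditions whatever the covariance. Its proof uses the known contraction and monotonicity of the reflection map \cite{KW,Tanaka}. The resulting Liouville theorem becomes a Schauder estimate by Simon's scaling method \cite{Simon}. For \eqref{eq:alphad} we let the $d-2$ middle assets freeze into one heavy particle, and we show that the corner exponent of this limit persists. This uses the spectral stability theorem of Keller and Liverani \cite{KL} and a random walk representation of gradients of the kind developed in \cite{Andres,BB,DZ}.

Section~\ref{sec:problem} recalls the model, Section~\ref{sec:classical} proves existence, and Section~\ref{sec:examples} contains the two constructions.

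\paragraph{Notation} We write $z_{()}$ for the decreasing rearrangement of $z\in\R^d$ and set $n_k=e_k-e_{k+1}$. For $J\subset\{1,\dots,d-1\}$ let
\[
\Ccal_J=\{z:n_k\cdot z\ge0\ \forall k\in J\},\qquad E_J=\{z:n_k\cdot z=0\ \forall k\in J\},\qquad\Ccal=\Ccal_{\{1,\dots,d-1\}}.
\]
A function on $\Ccal_J$ is \emph{Neumann} if $n_k\cdot\nabla u=0$ on the face $\{n_k\cdot z=0\}$ for each $k\in J$. The seminorm $[\cdot]_\alpha$ and the norm $\|\cdot\|_\alpha$ of $C^\alpha$ refer to the distance $|t-t'|^{1/2}+|z-z'|$. The space $C^{2+\alpha}$ consists of those $u$ for which $u,\partial_tu,\nabla u,\nabla^2u$ are bounded and lie in $C^\alpha$. Finally, $\Lcal u=\partial_tu+\frac12a:\nabla^2u$, where $a:M=\operatorname{tr}(aM)$.

\section{The consumption-investment problem}\label{sec:problem}
\subsection{Financial market}
There is a bank account with rate $r$, and $X$ is any weak solution of
\[
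\frac{dX_i}{X_i}=\widetilde\mu_{\mathcal R_i}(s,X_{()})\,ds+\sum_{j=1}^d\widetilde\sigma_{\mathcal R_i\mathcal R_j}(s,X_{()})\,dW_j,\qquad i=1,\dots,d,
\]
where $\mathcal R_i$ is the current rank of asset $i$. The supremum in \eqref{eq:v} runs over predictable controls that keep wealth positive and whose ranked portfolio weights $\widetilde\pi$ lie in a fixed nonempty closed convex set $K\subset\R^d$. This covers the unconstrained, long-only, fully invested and open market cases of \cite{Itkin}. We use logarithmic coordinates, writing $\mu(t,z)=\widetilde\mu(t,e^z)$ and $a(t,z)=(\widetilde\sigma\widetilde\sigma^\top)(t,e^z)$ for $z\in\Ccal$.

\begin{assum}\label{ass}
For some $\alpha\in(0,1)$, $\kappa\ge1$ and $\underline a>0$, we have $\mu,a\in C^\alpha([0,T]\times\Ccal)$ and $\underline aI\le a\le\kappa\underline aI$.
\end{assum}

\subsection{The HJB equation}
Under the substitution $\widetilde v(t,y,w)=e^{u(t,\log y)}U(w)$, the boundary value problem \cite[(3.2)--(3.3)]{Itkin} asks for a Neumann function $u$ with
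\begin{equation}\label{eq:hjb}
\Lcal u+H(a,\mu,\nabla u)+\gamma e^{-(\beta t+u)/\gamma}=0\quad\text{on }[0,T]\times\Ccal,\qquad u(T,\cdot)=0,
\end{equation}
where
\[
H(a,\mu,p)=(\mu-\tfrac12\diag a)\cdot p+\tfrac12p^\top ap+(1-\gamma)\max_{\widetilde\pi\in K}\big\{r+\widetilde\pi\cdot(\mu-r\one+ap)-\tfrac\gamma2\widetilde\pi^\top a\widetilde\pi\big\}.
\]
By strong concavity, the maximizer $\widetilde\pi^*(a,\mu,p)$ is unique, locally Lipschitz and $O(1+|p|)$. Hence $H$ has locally Lipschitz first derivatives, and
\begin{equation}\label{eq:H}
|H|+|\nabla_{a,\mu}H|\le C(1+|p|^2),\qquad|\nabla_pH|\le C(1+|p|).
\end{equation}

\begin{prop}\label{prop:verify}
Let Assumption~\ref{ass} hold and let $u\in C^{2+\alpha}$ be a Neumann solution of \eqref{eq:hjb}. Then $v(t,x,w)=e^{u(t,\log x_{()})}U(w)$, and the feedbacks $\widetilde\pi^*(a,\mu,\nabla u)$ and $c^*=we^{-(\beta t+u)/\gamma}$ are optimal.
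\end{prop}
\begin{proof}
This is the conclusion of \cite[Theorem~3.1]{Itkin}. For bounded elliptic coefficients and a fixed ranked constraint set, that theorem requires three things:
\begin{enumerate}
\item[(i)] a nonnegative classical solution $\widetilde v$ of polynomial growth;
\item[(ii)] feedbacks $w\widetilde\pi^*$ and $c^*$ that are uniformly Lipschitz in $w$ and $O(w)$;
\item[(iii)] zero local time at the origin for $X_{(k)}-X_{(l)}$ when $l\ge k+2$.
\end{enumerate}
The first two are clear. For the third, stop $X$ when it leaves a compact subset of $(0,\infty)^d$. For distinct $i,j,m$, the planar process $(\log(X_i/X_j),\log(X_j/X_m))$ has bounded, uniformly elliptic coefficients. By Krylov's estimate \cite[Section~2.2]{Krylov}, its expected occupation measure has a density in $L^2$. By the Cauchy--Schwarz inequality, the disc of radius $\eps$ therefore has mass $o(\eps)$. So the expected time spent by $X_{(k)}-X_{(l)}$ in $[0,\eps]$ is $o(\eps)$. The occupation density formula and Fatou's lemma give (iii).
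\end{proof}

\begin{lem}\label{lem:unfold}
If $u\in C^2(\Ccal)$ is Neumann, then $\widehat u(z)=u(z_{()})$ belongs to $C^2(\R^d)$.
\end{lem}
\begin{proof}
Differentiating the boundary condition along face $k$ shows that $(\nabla^2u)n_k$ is parallel to $n_k$ there. Thus $\nabla u$ and $\nabla^2u$ are invariant, on that face, under the transposition $(k,k+1)$. The permutations fixing a point of $\Ccal$ are generated by the transpositions of the faces containing it. Hence the values, gradients and Hessians of the pieces of $\widehat u$ agree wherever the pieces meet.
\end{proof}

Consequently $\Lcal u$ extends to $\R^d$ as $\partial_t\widehat u+\frac12\widehat a:\nabla^2\widehat u$, where $\widehat a$ is measurable and has the same ellipticity bounds as $a$. We may therefore apply to Neumann functions the usual interpolation inequalities and the maximum principle for bounded classical solutions.

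\subsection{Reflected Brownian motion}
By \cite{HR}, each continuous path $\omega$ with $\omega(0)\in\Ccal_J$ has a unique reflection
\[
Z=\omega+\sum_{j\in J}\ell_jn_j\in\Ccal_J,
\]
where $\ell_j$ is continuous, nondecreasing, starts at zero and grows only when $n_j\cdot Z=0$. The map $\omega\mapsto(Z,\ell)$ is Lipschitz for the uniform norm, with a constant depending only on $d$. When $\omega=z+\sigma W$, It\^o's formula for a Neumann function of $Z$ has no boundary terms. We will twice use the convex Neumann function $\Psi_\eta(z)=\sum_{i<j}\sqrt{\eta^2+(z_i-z_j)^2}$, which satisfies
\begin{equation}\label{eq:Psi}
|\nabla\Psi_\eta|\le d^2,\qquad\tfrac12a:\nabla^2\Psi_\eta\ge\frac{n_j^\top an_j}{6\eta}1_{\{|n_j\cdot z|\le\eta\}}\quad\text{for each }j.
\end{equation}

\section{Classical solutions}\label{sec:classical}
\begin{theorem}[Existence]\label{thm:classical}
For every $d\ge2$ and $\kappa\ge1$ there is $\alpha_0(d,\kappa)\in(0,1]$ with the following property. If Assumption~\ref{ass} holds with $\alpha<\alpha_0(d,\kappa)$, then \eqref{eq:hjb} has a unique Neumann solution in $C^{2+\alpha}([0,T]\times\Ccal)$, and Proposition~\ref{prop:verify} applies. One may take $\alpha_0(3,\kappa)=\alpha_3(\kappa)$.
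\end{theorem}
The exponent in Assumption~\ref{ass} can always be lowered. So every model satisfying that assumption has a classical value function.

\subsection{A Liouville theorem}
In this subsection $a=\sigma\sigma^\top$ is constant and $I\le a\le\kappa I$. Fix $J$, let $\Omega_\rho$ be the interior of $\Ccal_J\cap\{|z|\le\rho\}$, and set $Q_\rho=[0,\rho^2]\times\overline\Omega_\rho$. By a \emph{solution} we mean a Neumann function $u\in C^{1,2}$ for which $\Lcal u$ is constant. For $k\in J$ and $z$ in the interior of $\Ccal_J$, put
\[
q_k=\frac{n_k\cdot\nabla u}{n_k\cdot z}.
\]
The function $|z|^2/2$ is a solution with $q_k\equiv1$. Replacing $z_k$ and $z_{k+1}$ by their average moves $z$ onto face $k$ within $\overline\Omega_\rho$. Integrating along this segment gives
\begin{equation}\label{eq:qbound}
\sup_{Q_\rho}|q_k|\le\sup_{Q_\rho}|\nabla^2u|.
\end{equation}
A \emph{block} is a maximal set of consecutive indices in $J$. Fix a block $\Bcal$.

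\begin{lem}\label{lem:hopf}
There are $R>3$ and a compact set $\Kcal\subset[0,2]\times\Omega_R$, depending only on $d,\kappa,J$, such that every solution on $Q_R$ with $q_k\ge0$ for all $k\in\Bcal$ satisfies
\[
\inf_{Q_1}\min_{k\in\Bcal}q_k\ge\tfrac12\inf_{\Kcal}\min_{k\in\Bcal}q_k.
\]
\end{lem}
\begin{proof}
Fix $t\in[0,1]$, $z\in\Omega_1$, $k\in\Bcal$ and a small $h>0$. Let $(Z,\ell)$ and $(Z',\ell')$ be the reflections of $z+\sigma W$ and $z+hn_k+\sigma W$. Then
\[
\Delta:=Z'-Z=\sum_{j\in J}b_jn_j,\qquad b_j=h1_{\{j=k\}}+\ell_j'-\ell_j.
\]
Set $b_j=0$ for $j\notin J$.

\emph{Step 1: monotonicity.} We claim that $b_j\ge0$. Otherwise, for some $\eps>0$, there is a first time at which $b_j=-\eps j(d-j)$ for some $j$ in a given block. Then $\ell_j$ grows in every left neighborhood of that time, so $n_j\cdot Z=0$ at that time. This gives
\[
0\le n_j\cdot\Delta=2b_j-b_{j-1}-b_{j+1}\le-2\eps,
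\]
a contradiction. In blocks other than $\Bcal$ we can exchange $Z$ and $Z'$, so $b_j=0$ there.

Next, $|\Delta|$ is nonincreasing, since $d|\Delta|^2=-2\sum_j(n_j\cdot Z\,d\ell_j'+n_j\cdot Z'\,d\ell_j)$. Finally,
\[
N=\tfrac12(|Z'|^2-|Z|^2)=\tfrac12\sum_jb_j\,n_j\cdot(Z+Z')
\]
is a nonnegative martingale with $dN=\Delta^\top\sigma\,dW$.

\emph{Step 2: a bound on $\Delta$.} Apply It\^o's formula to $N^2/(N+|\Delta|+\eps)$. This expression lies between $0$ and $N$, and it decreases in $|\Delta|$. Taking expectations and letting $\eps\downarrow0$, we obtain
\[
N_0\ge\E\int_0^1\frac{|\Delta|^4}{(N+|\Delta|)^3}1_{\{\Delta\ne0\}}\,ds\ge\frac18\E\int_0^1|\Delta|1_{\{N\le|\Delta|\}}\,ds.
\]
Since also $\E\int_0^1N\,ds=N_0$, it follows that
\begin{equation}\label{eq:Delta}
\E\int_0^1|\Delta|\,ds\le9N_0.
\end{equation}

\emph{Step 3: reaching the interior.} Let $\tau$ be the first time at which $|Z|\ge R-2$ or $\min_{j\in J}n_j\cdot Z\ge\eta$, capped at $1$. For a Neumann function $\Psi\in C^2$,
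\[
\E\big[N_\tau(\Psi(Z_\tau)-\Psi(z))\big]=\E\int_0^\tau\big(\tfrac12N\,a:\nabla^2\Psi+\Delta^\top a\nabla\Psi\big)ds.
\]
With $\Psi=\sqrt{1+|\cdot|^2}$ and \eqref{eq:Delta}, this gives $\E[N_\tau|Z_\tau|]\le CN_0$. With $\Psi=\Psi_\eta$ and \eqref{eq:Psi}, it then gives
\[
\E[N_\tau;\tau=1]\le\E[\tau N_\tau]=\E\int_0^\tau N\,ds\le C\eta N_0.
\]
Here $C$ depends only on $d$ and $\kappa$. For large $R$ and small $\eta$, the event $G=\{\tau<1,\ |Z_\tau|<R-2\}$ therefore satisfies $\E[N_\tau;G]\ge N_0/2$. Define
\[
\Kcal=[0,2]\times\{|z|\le R-1,\ n_j\cdot z\ge\eta/2\ \forall j\in J\},
\]
and let $\underline q$ be the infimum over $\Kcal$ in the statement. By Step 1,
\[
u(t+\tau,Z'_\tau)-u(t+\tau,Z_\tau)=\int_0^1\sum_{j\in\Bcal}b_j(\tau)\,n_j\cdot\nabla u(t+\tau,Z_\tau+\rho\Delta_\tau)\,d\rho\ge0.
\]
On $G$ the segment lies in $\Kcal$ for small $h$, so the integral is at least $\underline q\int_0^1\Delta_\tau\cdot(Z_\tau+\rho\Delta_\tau)\,d\rho=\underline qN_\tau$. It\^o's formula now yields $u(t,z+hn_k)-u(t,z)\ge\underline qN_0/2$. Since $N_0=h\,n_k\cdot z+h^2$, we conclude by dividing by $h$ and letting $h\downarrow0$.
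\end{proof}

\begin{lem}\label{lem:osc}
There is $\theta=\theta(d,\kappa)\in(0,1)$ with the following property. If a solution satisfies $0\le q_k\le1$ on $Q_R$ for all $k\in\Bcal$, then on $Q_1$ either all these $q_k$ are at least $\theta$, or all are at most $1-\theta$.
\end{lem}
\begin{proof}
Fix $k_0\in\Bcal$ and $z_0\in\Omega_R$. Replacing $u$ by $|z|^2/2-u$ if necessary, assume $q_{k_0}(3,z_0)\ge\frac12$. By Lemma~\ref{lem:hopf}, it suffices to bound the $q_k$ from below on $\Kcal$. Suppose this fails along a sequence of matrices and solutions.

The functions $p_j=n_j\cdot\nabla u$, $j\in\Bcal$, satisfy
\[
\Lcal p_j=0,\qquad0\le p_j\le n_j\cdot z,\qquad n_i\cdot\nabla p_j=n_j\cdot\nabla p_i\qquad\text{on }[0,R^2)\times\Omega_R.
\]
By interior estimates, a subsequential limit has the same properties. In the limit $p_{k_0}(3,z_0)>0$, while some $p_k$ vanishes at a point of $\Kcal$. By the strong maximum principle, $p_k=0$ for $t\ge2$.

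Let $j=k\pm1$ belong to $\Bcal$. Then $n_k\cdot\nabla p_j=0$ for $t\ge2$. Take $\bar z$ in the relative interior of face $j$ with $|\bar z|<R$. For small $s>0$, the value $p_j(2,\bar z-sn_k)$ does not depend on $s$ and is at most $s$, so it is zero. Hence $p_j=0$ for $t\ge2$. Moving along the block we reach $k_0$, a contradiction.
\end{proof}

\begin{prop}\label{prop:liouville}
There is $\alpha_0(d,\kappa)\in(0,1]$ such that every solution on $[0,\infty)\times\Ccal_J$ with $|\nabla^2u|\le C(1+\sqrt t+|z|)^\alpha$ for some $\alpha\in[0,\alpha_0)$ has constant Hessian.
\end{prop}
\begin{proof}
Let $\operatorname{osc}(\rho)$ be the oscillation of $q_k(t,z)$ over $k\in\Bcal$ and $(t,z)\in Q_\rho$. After rescaling and subtracting a multiple of $|z|^2$, Lemma~\ref{lem:osc} gives $\operatorname{osc}(\rho)\le(1-\theta)\operatorname{osc}(R\rho)$. Choose $\alpha_0$ so that $(1-\theta)R^{\alpha_0}\le1$ for every $J$. Iterating and using \eqref{eq:qbound}, we find that all $q_k$, $k\in\Bcal$, equal one constant $c_\Bcal$.

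Let $\Pi_\Bcal$ be the orthogonal projection onto the span of $\{n_k:k\in\Bcal\}$. The solution $u-\frac12\sum_\Bcal c_\Bcal|\Pi_\Bcal z|^2$ is constant along each $n_k$, $k\in J$. It therefore solves a constant coefficient equation on $[0,\infty)\times E_J$, which has no spatial boundary. Its second derivatives grow sublinearly, so they are constant by the classical Liouville theorem.
\end{proof}

\subsection{The exponent for three assets}\label{sec:wedge}
For $d=3$ we use the orthonormal coordinates
\[
\xi_1=(z_1-z_3)/\sqrt2,\qquad\xi_2=(z_1-2z_2+z_3)/\sqrt6
\]
on ${\bf1}_3^\perp$. The cone $\Ccal$ becomes the wedge with edges $e_\pm=\frac12(\sqrt3,\pm1)$. Let $A$ be the covariance matrix of $\xi$ under the constant matrix $a$. Let $\vartheta$ be the angle between the vectors $A^{-1/2}e_\pm$, and $\vartheta^*$ the angle between the vectors $A^{1/2}e_\pm$. Put $\lambda=1+(\pi-\vartheta^*)/\vartheta$. We claim that
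\begin{equation}\label{eq:lambda}
\lambda\ge2+\alpha_3(\kappa),\qquad\text{with equality for }A=\diag(\kappa,1).
\end{equation}
To see this, normalize $\det A=1$. Then
\[
\cot\vartheta=\frac{3A_{22}-A_{11}}{2\sqrt3},\qquad\cot\vartheta^*=\frac{3A_{11}-A_{22}}{2\sqrt3},\qquad\lambda-2=\frac1\vartheta\int_{-\cot\vartheta^*}^{\cot\vartheta}\frac{ds}{1+s^2}.
\]
The interval of integration has length $\operatorname{tr}A/\sqrt3$ and midpoint $(A_{22}-A_{11})/\sqrt3$. Among matrices with condition number $\kappa'$, the integral is therefore smallest, and $\vartheta$ is largest, when $A$ is proportional to $\diag(\kappa',1)$. In that case $\vartheta=2\arctan\sqrt{\kappa'/3}$ and $\pi-\vartheta^*=2\arctan\sqrt{3\kappa'}$. Finally, $\kappa'\le\kappa$, and $\arctan(3s)/\arctan s$ decreases because the ratio of the derivatives does. This proves \eqref{eq:lambda} and shows that $\alpha_3\le\alpha_3(1)=1$.

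\begin{prop}\label{prop:liouville3}
Let $d=3$ and $0<\alpha<\alpha_3(\kappa)$. Every solution on $[0,\infty)\times\Ccal_J$ with $[\nabla^2u]_\alpha<\infty$ has constant Hessian.
\end{prop}
\begin{proof}
For $s\ge0$ and $e\in E_J$, the difference $u(t+s,z+e)-u(t,z)$ is a solution with bounded Hessian. By Proposition~\ref{prop:liouville}, this Hessian is a constant $M$. Summing $m$ translates gives $mM=O(m^\alpha)$, so $M=0$. As the difference is Neumann, its gradient lies in $E_J$. Hence
\[
u=h(z^\perp)+u_0(t,z-z^\perp),
\]
where $z^\perp$ is the projection onto $E_J^\perp$ and $\nabla^2u_0$ is constant. The equation forces $a:\nabla^2h$ to be constant, which settles the case $|J|\le1$.

If $|J|=2$, subtract a multiple of $|\xi|^2$ so that $A:\nabla^2h=0$. Then $h$ is harmonic in $\zeta=OA^{-1/2}\xi\in\mathbb C$, where the rotation $O$ places the wedge at $0\le\arg\zeta\le\vartheta$. On the edges, $\nabla_\xi h$ is parallel to $e_-$ and $e_+$ respectively. So $\nabla_\zeta h$ is parallel to $OA^{1/2}e_-$ and $OA^{1/2}e_+$, whose arguments are some $\varphi$ and $\varphi+\vartheta^*$. The holomorphic function
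\[
F(\zeta)=e^{i\varphi}\zeta^{1-\lambda}\,\overline{\nabla_\zeta h}
\]
is therefore real on both edges. By Schwarz reflection it extends to the punctured plane as a function of $\zeta^{\pi/\vartheta}$. Near zero, $F=O(|\zeta|^{2-\lambda})$ and $\lambda-2<\pi/\vartheta$, so the singularity is removable. At infinity, $F=O(|\zeta|^{2+\alpha-\lambda})$, which tends to zero by \eqref{eq:lambda}. Thus $F=0$.
\end{proof}

From now on we set $\alpha_0(3,\kappa)=\alpha_3(\kappa)$.

\subsection{Schauder estimates and the proof of existence}
\begin{prop}\label{prop:schauder}
Let $a$ satisfy Assumption~\ref{ass} with $\alpha<\alpha_0(d,\kappa)$, and let $0\le t_0<t_1\le T$. For $F\in C^\alpha([t_0,t_1]\times\Ccal)$ and Neumann $\phi\in C^{2+\alpha}(\Ccal)$, there is a unique Neumann $u\in C^{2+\alpha}$ with $\Lcal u=F$ and $u(t_1)=\phi$. Moreover,
\[
\|u\|_{2+\alpha}\le C(\|F\|_\alpha+\|\phi\|_{2+\alpha}),
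\]
where $C$ does not depend on $t_0,t_1$.
\end{prop}
\begin{proof}
Rescale time so that $\underline a=1$. Subtract $\phi$ and extend $F$ constantly in time back to $t=0$. For $a=I$ the problem is solved by the heat equation on $\R^d$ with source $F(t,z_{()})$, because its solution is symmetric. Subtracting this solution reduces the general case to $F(t_1)=0$. We may thus work on $[0,\infty)\times\Ccal$ with $u$ and $F$ vanishing for $t\ge t_1$, and with $a$ constant in time after $T$.

By the method of continuity along $(1-s)I+sa$, only the a priori estimate is needed. The maximum principle gives $\|u\|_\infty\le T\|\Lcal u\|_\infty$, and the equation controls $\partial_tu$. By interpolation, it remains to prove
\[
[\nabla^2u]_\alpha\le C(\|\Lcal u\|_\alpha+\|\nabla^2u\|_\infty),
\]
uniformly over coefficients with given bounds.

If this fails, there are $a_m,u_m$ with $[\nabla^2u_m]_\alpha=1$ and $\|\Lcal_mu_m\|_\alpha+\|\nabla^2u_m\|_\infty\to0$. Choose two points, at distance $\rho_m$, where the Hessians differ by at least $\rho_m^\alpha/2$. Let $(t_m,z_m)$ be the earlier one. Necessarily $\rho_m\to0$. Along a subsequence, $n_k\cdot z_m/\rho_m$ is bounded for $k$ in some set $J$ and tends to infinity for $k\notin J$.

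The projection $\bar z_m$ of $z_m$ onto $E_J$ lies within $O(\rho_m)$ of $z_m$, and it belongs to $\Ccal$ for large $m$. Let $P_m$ be the Taylor polynomial of $u_m$ at $(t_m,\bar z_m)$ of parabolic degree two. It is Neumann on $\Ccal_J$, by Lemma~\ref{lem:unfold} and symmetry. Set
\[
\bar u_m(t,z)=\rho_m^{-2-\alpha}(u_m-P_m)(t_m+\rho_m^2t,\bar z_m+\rho_mz).
\]
On each compact subset of $[0,\infty)\times\Ccal_J$, these functions are eventually defined, Neumann and bounded in $C^{2+\alpha}$. They also satisfy
\[
\big|\partial_t\bar u_m+\tfrac12a_m(t_m,\bar z_m):\nabla^2\bar u_m\big|\le C\big([\Lcal_mu_m]_\alpha+[a_m]_\alpha\|\nabla^2u_m\|_\infty\big)\to0.
\]
A subsequential limit is a solution whose Hessian is nonconstant and has finite $\alpha$-seminorm. This contradicts Proposition~\ref{prop:liouville}, or Proposition~\ref{prop:liouville3} if $d=3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classical}]
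Uniqueness follows from the maximum principle. Write \eqref{eq:hjb} as $\Lcal u=F(u)$. The map $F$ takes values in $C^\alpha$ and is Lipschitz on bounded sets for the norm $\|u\|_\alpha+\|\nabla u\|_\alpha$. For functions vanishing at the end of a time interval of length $\delta\le1$, this norm is at most $C\delta^{(1-\alpha)/2}\|u\|_{2+\alpha}$. Proposition~\ref{prop:schauder} and the contraction principle thus give a solution on an interval whose length depends only on the $C^{2+\alpha}$ norm of the terminal data. It remains to bound $S=1+\|u\|_{2+\alpha}$ as the solution is continued backward from this first interval.

We may write $H(a,\mu,\nabla u)=H(a,\mu,0)+b\cdot\nabla u$ with $b$ bounded. The maximum principle then bounds $u$ in terms of the data, first from below and then from above. Extend $u$ by zero for $t>T$. By \eqref{eq:H},
\[
|\partial_t\widehat u+\tfrac12\widehat a:\nabla^2\widehat u|\le C(1+|\nabla\widehat u|^2)\quad\text{a.e.}
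\]
We use the Krylov--Safonov estimate in its form for quadratic gradient growth \cite{LU}. It states that this inequality implies $\|u\|_\theta\le C'$, where $\theta>0$ and $C'$ depend only on $d$, the ellipticity bounds, $C$ and $\|u\|_\infty$. Take $\theta\le\alpha$ and put $e=2+\alpha-\theta$. Interpolation gives
\[
\|u\|_\alpha\le CS^{(\alpha-\theta)/e},\qquad\|\nabla u\|_\infty\le CS^{(1-\theta)/e},\qquad\|\nabla u\|_\alpha\le CS^{(1+\alpha-\theta)/e}.
\]
By Proposition~\ref{prop:schauder} and \eqref{eq:H},
\[
S\le C(1+\|\nabla u\|_\infty)(1+\|\nabla u\|_\alpha)+C\|u\|_\alpha\le CS^{1-\theta/e}.
\]
Hence $S$ is bounded.
\end{proof}

\section{Models with constant volatility}\label{sec:examples}
\subsection{Unconstrained problem}
Let $K=\R^d$. Let $a$ be constant and invariant under reversal of the ranks, and suppose $a^{-1}\one$ has positive entries. We take
\begin{equation}\label{eq:drift}
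\mu=r\one+\tfrac\gamma2\diag a+m\one,
\end{equation}
where $m\ge0$ is a smooth function of time and the gaps $n_k\cdot z$, bounded together with its derivatives. Theorem~\ref{thm:classical} provides a solution $u$, which by uniqueness is invariant under translations along $\one$.

The usual power transformation \cite{Zar}, $f=e^{u/\gamma}$, makes \eqref{eq:hjb} linear. By \eqref{eq:drift}, the first-order term is $(r+m/\gamma)\one\cdot\nabla f=0$. Thus $f$ is a Neumann solution, bounded away from zero, of
\begin{equation}\label{eq:f}
\Lcal f+\nu f+e^{-\beta t/\gamma}=0,\quad f(T)=1,\qquad\nu=\frac{1-\gamma}\gamma\Big(r+\frac{(\mu-r\one)^\top a^{-1}(\mu-r\one)}{2\gamma}\Big).
\end{equation}
As a function of $m\in[0,\infty)$, the potential $\nu$ has strictly positive derivative, and its range is a half-line $[\nu_0,\infty)$.

The reversal $\iota z=-(z_d,\dots,z_1)$ preserves $\Ccal$ and commutes with $\Lcal$. We detect singularities through the odd part $D=f-f\circ\iota$. Since $\widehat D(z)=\widehat f(z)-\widehat f(-z)$, its Hessian vanishes at the origin. Its gradient also vanishes there, being orthogonal to $\one$ and to every $n_k$. The functions $f$ and $v$ are related by smooth changes of variables, so
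\begin{equation}\label{eq:test}
\nabla_x^2v(t,\cdot,w)\text{ is $\alpha$-H\"older near }\one\quad\Longrightarrow\quad|\nabla D(t,z)|\le C|z|^{1+\alpha}\text{ near }0.
\end{equation}
If the H\"older bound is uniform in $t$, then so is the conclusion.

\subsection{Three assets}
\begin{theorem}\label{thm:three}
Let $d=3$, $K=\R^3$ and $\kappa>1$. With $b=(1,0,-1)^\top/\sqrt2$, consider the model
\[
\widetilde\sigma\widetilde\sigma^\top=a=I+(\kappa-1)bb^\top,\qquad\widetilde\mu_k(y)=r+\frac\gamma2a_{kk}+\frac{y_1y_3}{y_1y_3+y_2^2}.
\]
For every $t<T$, $w>0$ and $\alpha\in(\alpha_3(\kappa),1)$, the Hessian $\nabla_x^2v(t,\cdot,w)$ fails to be $\alpha$-H\"older near each point with $x_1=x_2=x_3$.
\end{theorem}
\begin{proof}
In the coordinates of Section~\ref{sec:wedge}, we have $A=\diag(\kappa,1)$, $\iota(\xi_1,\xi_2)=(\xi_1,-\xi_2)$ and $m=(1+e^{-\sqrt6\xi_2})^{-1}$. So $\nu$ is a function of $\xi_2$ with positive derivative. On $\{\xi_2\ge0\}$ we therefore have, for some $c_0>0$,
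\[
(\Lcal+\nu)D=-(\nu-\nu\circ\iota)\,f\circ\iota\le-c_0\,\xi_21_{\{|\xi|\le1\}}.
\]
Let $\lambda=2+\alpha_3(\kappa)$, $\zeta=\kappa^{-1/2}\xi_1+i\xi_2$ and $h=\operatorname{Im}\zeta^\lambda$. The function $h$ is $C^2$, odd in $\xi_2$ and positive for $\xi_2>0$, and it satisfies $\Lcal h=0$. On the edge $e_+$ we have $\arg\zeta^{\lambda-1}=\arctan\sqrt{3\kappa}$. There the gradient
\[
\nabla h=\lambda\big(\kappa^{-1/2}\operatorname{Im}\zeta^{\lambda-1},\ \operatorname{Re}\zeta^{\lambda-1}\big)
\]
is parallel to $e_+$. Hence $h$ is Neumann.

Let $\chi$ be a smooth radial cutoff, equal to one near zero and supported in $\{|\xi|\le1\}$. The function $\underline D=(T-t)\chi h$ is Neumann. Both $\underline D$ and $\Lcal\underline D$ are Lipschitz and odd in $\xi_2$, so
\[
|(\Lcal+\nu)\underline D|\le C|\xi_2|1_{\{|\xi|\le1\}}.
\]
For small $\eps>0$, the function $D-\eps\underline D$ is thus a bounded supersolution on $\{\xi_2\ge0\}$, and it vanishes when $\xi_2=0$ or $t=T$. The maximum principle on the unfolded set $\{z\in\R^3:\xi_2(z_{()})>0\}$ gives $D\ge\eps\underline D$. In particular, $D(t,\rho e_+)\ge\eps(T-t)h(e_+)\rho^\lambda$ for small $\rho$. This is incompatible with \eqref{eq:test} when $2+\alpha>\lambda$. Translation along ${\bf1}_3$ covers the other triple points.
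\end{proof}

\subsection{Uncorrelated assets}
\begin{theorem}\label{thm:many}
Let $d\ge3$, $K=\R^d$ and $\frac4\pi\arctan\frac1{d-1}<\alpha<1$. There are a constant diagonal matrix $\widetilde\sigma$ with positive diagonal and a smooth, bounded, time-dependent drift of the form \eqref{eq:drift} with the following property. The Hessians $\nabla^2_xv(t,\cdot,1)$, $0\le t\le3T/4$, are not uniformly $\alpha$-H\"older on any neighborhood of $\one$.
\end{theorem}

The volatility will be a multiple of $\sigma_\eps=\diag(1,\eps,\dots,\eps,1)$. We use the gaps $g_j=n_j\cdot z$ as coordinates, so that $\iota$ reverses the vector $g$. The gaps of the reflection of $z+\sigma_\eps W$ are
\[
\Gamma_j=g_j+n_j\cdot\sigma_\eps W+2\ell_j-\ell_{j-1}-\ell_{j+1},\qquad\ell_0=\ell_d=0.
\]
Let $P^\eps_s$ be the semigroup of $\Gamma$. Let $\Xcal$ be the Banach space of complex, locally Lipschitz functions on $[0,\infty)^{d-1}$ with $\phi\circ\iota=-\phi$ and $\|\phi\|<\infty$, where
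\[
\|\phi\|=\operatorname*{ess\,sup}_g\frac{|\nabla\phi(g)|}{1+|g|^2},\qquad\|\phi\|_*=\sup_g\frac{|\phi(g)|}{1+|g|^4}.
\]
Since $\phi(0)=0$, we have $\|\phi\|_*\le\|\phi\|$, and the closed unit ball of $\Xcal$ is $\|\cdot\|_*$-compact. The Lipschitz property of the reflection map gives, for $s,\eps\in[0,1]$,
\begin{equation}\label{eq:basic}
\|P_s^\eps\phi\|\le C\|\phi\|,\qquad\|P_s^\eps\phi\|_*\le C\|\phi\|_*,\qquad\|(P_s^\eps-P_s^0)\phi\|_*\le C\eps\|\phi\|.
\end{equation}
Here and in Lemma~\ref{lem:LY}, $C$ depends only on $d$.

Call $\phi\in\Xcal$ a \emph{test function} if it is smooth, Neumann and compactly supported in $g$. Every $\phi\in\Xcal$ is a $\|\cdot\|_*$-limit of test functions of norm at most $C\|\phi\|$. To see this, apply a radial cutoff and a radial mollifier to $\widehat\phi$ on $\one^\perp$.

We first solve the degenerate model $\eps=0$ started in $\Sigma=\{g:g_j=0\text{ for }1<j<d-1\}$. The choice
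\begin{equation}\label{eq:interp}
\ell_j=\frac{(d-1-j)\ell_1+(j-1)\ell_{d-1}}{d-2}
\end{equation}
keeps the middle gaps at zero. What remains is the reflection problem in the quadrant
\[
\Gamma_1=g_1+W_1+\frac{(d-1)\ell_1-\ell_{d-1}}{d-2},\qquad\Gamma_{d-1}=g_{d-1}-W_d+\frac{(d-1)\ell_{d-1}-\ell_1}{d-2},
\]
which is solvable by \cite{HR}. By uniqueness, this gives the solution of the full problem. Write $g_1+ig_{d-1}=\rho e^{i\varphi}$ and set
\[
h(g)=\rho^\lambda\sin\big(\lambda(\varphi-\tfrac\pi4)\big),\qquad\lambda=2+\frac4\pi\arctan\frac1{d-1}<\frac83.
\]
Then $h$ belongs to $\Xcal$, is $C^2$ and is harmonic in $(g_1,g_{d-1})$. Its derivatives in the two reflection directions vanish on the respective edges, because $\tan(\lambda\pi/4)=-(d-1)$. By It\^o's formula,
\begin{equation}\label{eq:eigen}
P_s^0h=h\quad\text{on the invariant set }\Sigma.
\end{equation}
The following estimate allows us to transfer this exponent to $\eps>0$.

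\begin{lem}\label{lem:LY}
For each $\delta>0$ there are $\eps_0\in(0,1]$ and $C_\delta$ such that, for $0\le\eps\le\eps_0$ and $\phi\in\Xcal$,
\[
|\nabla P_1^\eps\phi(g)|\le(C|g|^{7/4}+\delta)\|\phi\|+C_\delta\|\phi\|_*\qquad\text{for a.e.\ }|g|\le1.
\]
\end{lem}
\begin{proof}
Local Lipschitz bounds pass to pointwise limits, so we may assume that $\eps>0$ and that $\phi$ is a test function. By Proposition~\ref{prop:schauder} and It\^o's formula, $\Phi(s,\cdot)=P^\eps_{1-s}\phi$ is then a classical Neumann solution. Put $G_j=\partial\Phi/\partial g_j$ and $G_0=G_d=0$. In these coordinates the Neumann condition reads
\begin{equation}\label{eq:average}
G_j=\tfrac12(G_{j-1}+G_{j+1})\quad\text{when }g_j=0.
\end{equation}

\emph{Step 1: the outer gaps.} Let $j\in\{1,d-1\}$, $g_j\ge\eta>0$, $s\le\frac12$ and $0<\rho\le\frac12$. We claim that
\begin{equation}\label{eq:outer}
|G_j(s,g)|\le C(1+|g|^4)\big(\rho^{-1/2}\|\phi\|_*+\rho^{1/2}\eta^{-1}\|\phi\|\big).
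\end{equation}
By symmetry, take $j=1$. Start $\Gamma$ at $g$. Start $\Gamma'$ at $g+be_1$, with $b>0$, and drive it by $W_1(t)-bt/\rho$ in place of $W_1(t)$. By the Cameron--Martin formula,
\[
\Phi(s,g+be_1)-\Phi(s,g)=\E\Big[e^{bW_1(\rho)/\rho-b^2/(2\rho)}\Phi(s+\rho,\Gamma'(\rho))-\Phi(s+\rho,\Gamma(\rho))\Big].
\]
We always have $|\Gamma'(\rho)-\Gamma(\rho)|\le Cb$. If $\Gamma_1>0$ on $[0,\rho]$, then $\Gamma'(t)=\Gamma(t)+b(1-t/\rho)e_1$, so the endpoints coincide. The complementary event has probability at most $C\rho/\eta^2$. Divide by $b$ and let $b\downarrow0$. The Cauchy--Schwarz inequality and \eqref{eq:basic} give \eqref{eq:outer}.

\emph{Step 2: a random walk on the gaps.} Until $\Gamma_j$ first vanishes, the process started at $g+be_j$ and driven by $W$ equals $\Gamma+be_j$. Applying It\^o's formula to $\Phi$ and differentiating in $b$ shows that $G_j(s,\Gamma(s))$ is a martingale up to that time.

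Fix $|g|\le1$ and $j$. Define an index process $\Ical$ started at $j$ as follows. Whenever $\Gamma_{\Ical}=0$, the index moves by $\pm1$ according to an independent fair coin. Several moves may occur at the same instant, and the index is absorbed at $0$ and $d$. The number $\Ncal$ of tosses needed for absorption depends only on the coins, and $\E\Ncal^2\le C$.

Let $\tau$ be the first time at which $\Ical$ is absorbed, or at which $\Ical\in\{1,d-1\}$ and $\Gamma_\Ical\ge\eta$. Let $F$ be the event that neither happens by time $\frac12$, and set $\tau=\frac12$ on $F$. We use the martingale property between moves and \eqref{eq:average} at each move. By induction on the number of moves and bounded convergence,
\begin{equation}\label{eq:walk}
G_j(0,g)=\E\big[G_{\Ical(\tau)}(\tau,\Gamma(\tau))\big].
\end{equation}

\emph{Step 3: the probability of $F$.} Let $\ell^0$ be the reflection term for $g=0$ and $\eps=0$, and put $S=\ell^0_1+\ell^0_{d-1}$. Since the gaps are nonnegative, $2S(\frac12)$ dominates the maxima of both $-W_1$ and $W_d$ on $[0,\frac12]$. These maxima are independent, so
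\begin{equation}\label{eq:S}
\PP\big(S(\tfrac12)\le y\big)\le Cy^2\qquad\text{for all }y\ge0.
\end{equation}
On $F$, the interval $[0,\frac12]$ splits into at most $\Ncal$ holding intervals. On each of them, $\Ical$ equals some $i$ and $\ell_i$ is constant. We bound the growth of $S$ on such an interval.

Suppose first that $1<i<d-1$. We have $|\ell-\ell^0|\le C(|g|+\eps W^*)$, where $W^*=\sup_{[0,1]}|W|$. By \eqref{eq:interp}, $dS\le(d-2)\,d\ell_i^0$. So $S$ grows by at most $C(|g|+\eps W^*)$.

Suppose next that $i\in\{1,d-1\}$. Then $\Gamma_i<\eta$ on the interval, so its length is at most
\[
\Theta=\int_0^11_{\{\min(\Gamma_1,\Gamma_{d-1})\le\eta\}}\,ds.
\]
It\^o's formula and \eqref{eq:Psi} give $\E\Theta\le C\eta$.

Writing $\omega_S$ for the modulus of continuity of $S$ on $[0,1]$, we obtain
\[
F\subset\big\{S(\tfrac12)\le C\Ncal|g|\big\}\cup\big\{S(\tfrac12)\le C\Ncal(\eps W^*+\omega_S(\Theta))\big\}.
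\]
By \eqref{eq:S} and independence of the coins, the first event has probability at most $C|g|^2$. The probability of the second tends to zero as $\eps,\eta\to0$, uniformly in $g$ and $j$.

\emph{Step 4: conclusion.} By \eqref{eq:basic} and H\"older's inequality, the event $F$ contributes at most $C\|\phi\|\PP(F)^{7/8}$ to \eqref{eq:walk}. For small $\eta$ and $\eps_0$, this is at most $(C|g|^{7/4}+\delta/2)\|\phi\|$. Absorption contributes nothing. The remaining event is controlled by \eqref{eq:outer}, with $\rho$ chosen small after $\eta$.
\end{proof}

We use the following form of the theorem of Keller and Liverani \cite[Theorem~1 and Corollary~1]{KL}; see also \cite{Hennion}. Suppose the closed unit ball of a Banach space is compact for a norm $\|\cdot\|_*\le\|\cdot\|$. Suppose that operators $\Tcal_\eps$, $0\le\eps\le\eps_0$, satisfy
\begin{equation}\label{eq:KL}
\|\Tcal_\eps\phi\|\le\varrho\|\phi\|+M\|\phi\|_*,\qquad\|\Tcal_\eps\phi\|_*\le M\|\phi\|_*,\qquad\|(\Tcal_\eps-\Tcal_0)\phi\|_*\le M\eps\|\phi\|,
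\end{equation}
where $0<\varrho<1\le M$. Then their spectra outside the closed disc of radius $\varrho$ consist of isolated eigenvalues of finite multiplicity. Moreover, each such eigenvalue of $\Tcal_0$ is a limit of eigenvalues of $\Tcal_\eps$ as $\eps\to0$.

\begin{proof}[Proof of Theorem~\ref{thm:many}]
\emph{The volatility.} For $L>2$ define $\Tcal_\eps\phi(g)=(P_1^\eps\phi)(g/L)$. Use Lemma~\ref{lem:LY} with $\delta=L^{-7/4}$ when $|g|\le L$, and use \eqref{eq:basic} when $|g|>L$. This gives
\[
\|\Tcal_\eps\phi\|\le C(d)L^{-11/4}\|\phi\|+C_L\|\phi\|_*\qquad\text{for }0\le\eps\le\eps_0(L).
\]
Fix $L$ so large that \eqref{eq:KL} holds with $\varrho=L^{-8/3}$. By \eqref{eq:eigen}, we have $\Tcal_0^nh=L^{-n\lambda}h$ on $\Sigma$. So the spectral radius of $\Tcal_0$ is at least $L^{-\lambda}>\varrho$. Since $\lambda<2+\alpha$, we can fix $\eps>0$ such that $\Tcal=\Tcal_\eps$ has an isolated eigenvalue $\zeta$ of finite multiplicity with
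\begin{equation}\label{eq:zeta}
|\zeta|>\max(\varrho,L^{-2-\alpha}).
\end{equation}
Set $\widetilde\sigma=2T^{-1/2}\sigma_\eps$.

\emph{The drift.} Let $\Lambda\ne0$ be a bounded functional on $\Xcal$ with $\Lambda\Tcal=\zeta\Lambda$. Iterating \eqref{eq:KL} gives
\[
|\Lambda\phi|\le C(\varrho/|\zeta|)^n\|\phi\|+C_n\|\phi\|_*\qquad\text{for every }n.
\]
So $\Lambda$ is $\|\cdot\|_*$-continuous on bounded subsets of $\Xcal$. Hence there is a real test function $\psi$ with $|\psi|\le1$ and $\Lambda\psi\ne0$. Let $\chi\ge0$ be smooth, supported in $(0,1)$ and of integral one. For $0<\delta<T/2$, choose $m$ in \eqref{eq:drift} so that
\[
\nu(t,g)=\nu_0+\delta^{-1}\chi\big((T-t)/\delta\big)\log(2+\psi(g)).
\]
By the Feynman--Kac formula for \eqref{eq:f}, $f(T-\delta,\cdot)$ converges uniformly to $2+\psi$ as $\delta\to0$. Its Lipschitz constant stays bounded, because the reflection map is Lipschitz. Thus $\Lambda D(T-\delta,\cdot)\to2\Lambda\psi$. Fix $\delta$ such that $\phi=D(T-\delta,\cdot)$ satisfies $\Lambda\phi\ne0$.

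\emph{The singularity.} Before time $T-\delta$ we have $(\Lcal+\nu_0)D=0$. Put
\[
s_n=\sum_{k=0}^{n-1}L^{-2k}\in[1,2],\qquad t_n=T-\delta-s_nT/4\in[0,3T/4].
\]
Brownian scaling gives
\[
\Tcal^n\phi(g)=(P^\eps_{s_n}\phi)(g/L^n)=e^{-\nu_0s_nT/4}D(t_n,g/L^n).
\]
Suppose the Hessians were uniformly $\alpha$-H\"older near $\one$. By \eqref{eq:test} and boundedness of $\nabla D$, we would have $|\nabla D(t_n,g)|\le C|g|^{1+\alpha}$ for all $n$ and $g$. Therefore
\[
|\zeta|^n|\Lambda\phi|=|\Lambda\Tcal^n\phi|\le C\|\Tcal^n\phi\|\le CL^{-n(2+\alpha)}\qquad\text{for all }n\ge1,
\]
which contradicts \eqref{eq:zeta}.
\end{proof}

\end{document}
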